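# THE SHAPE OF THE BETHE HESSIAN PARAMETER WINDOW IN ASSORTATIVE SPARSE NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The number of communities, $K$, is often estimated by counting the negative eigenvalues of the Bethe Hessian, a matrix that depends on a scalar $\zeta$. Hwang et al. proposed an "oracle interval" of values of $\zeta$ for this purpose. We determine how far that interval can be enlarged, and show that the correct values need not form an interval.

We study assortative block models with fixed $K$, comparable edge probabilities, and a maximum expected degree $\Delta$ that diverges at most polylogarithmically. Let $\mu_1$ and $\mu_K$ be the largest and smallest signal eigenvalues. Away from $\zeta=\sqrt{\mu_1}$ and from borderline cases, the estimator is correct exactly on a deterministic window. For unequal expected degrees, the window is an interval if $\mu_K\ge 2\Delta\sqrt{\mu_1}/(\Delta+\mu_1)$. This threshold lies strictly above the Kesten–Stigum threshold, and it is sharp. Below it we construct models, with many communities of equal size, in which the estimate alternates between $K$ and $K-1$ arbitrarily many times as $\zeta$ increases. More generally, three explicit rules decide which patterns of success and failure are possible.

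## 1 INTRODUCTION

Fitting a community model to a network starts with a choice of the number of communities. Spectral methods make this choice without fitting any model first. The best known are based on the non-backtracking matrix (Krzakala et al. (2013), Bordenave et al. (2018)) and on its symmetric counterpart, the Bethe Hessian $\mathbf H_\zeta$ (Saade et al. (2014)). The latter estimates $K$ by the number $\hat K_\zeta$ of negative eigenvalues of $\mathbf H_\zeta$. *Our subject is the set of all $\zeta$ for which this estimate is correct.*

Le & Levina (2022) proved consistency for two heuristic values of $\zeta$ when degrees grow faster than $\log N$, where $N$ is the number of nodes. Hwang et al. (2020; 2024) considered sub-logarithmic degrees and gave a whole interval of values. The interval of the 2020 paper is nonempty only if $\mu_K$ exceeds about $2\sqrt\Delta$, and that paper leaves lower bounds open. For equal expected degrees, Stephan & Zhu (2025) and Dong & McKenzie (2026) showed that $\zeta$ just above $\sqrt{\mu_1}$ works down to the Kesten–Stigum threshold $\mu_K>\sqrt{\mu_1}$, even at bounded degree. See also Mohanty et al. (2024).

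Less is known for $\zeta<\sqrt{\mu_1}$, which is inside the bulk of the non-backtracking spectrum. Dall'Amico et al. (2019) observed that a signal eigenvalue $\mu_k$ produces a zero crossing there, at $\mu_1/\mu_k$. Coste & Zhu (2021) proved this for two symmetric communities with degrees $\gg\log N$. In this picture each signal eigenvalue contributes one negative eigenvalue on one interval of $\zeta$. *These results do not describe the set of correct parameters when communities have different expected degrees.*

**Our contribution.** We work under the assumptions of §2.2, which include the regime $1\ll\Delta\ll\log N$. We reduce the problem to a deterministic window of parameters and classify its shapes (Theorem 3.1). For unequal expected degrees this has three consequences.

- The window is guaranteed to be an interval if and only if
$$\mu_K\ \ge\ \frac{2\sqrt{\mu_1}}{1+\mu_1/\Delta}.\tag{1.1}$$
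Below this threshold, a single signal eigenvalue can be found and lost arbitrarily many times, provided $K$ is large enough.
- The largest set of parameters that can be guaranteed from $\mu_K$, $\mu_1$ and $\Delta$ is $[\min(\sqrt{\mu_1},\Delta/\mu_K),\,\mu_K)$.
- Below the Kesten–Stigum threshold there are arbitrarily many models with the same community sizes, expected degrees and spectrum whose windows are nonempty and pairwise disjoint.

Definitions are in §2 and results in §3. The networks are constructed in §4, and §5 discusses limitations. The remaining proofs are in the Supplement.

## 2 PRELIMINARIES

### 2.1 NOTATION

The graph $G$ has adjacency matrix $\mathbf A$ and diagonal degree matrix $\mathbf D$, with expectations $\bar{\mathbf A}$ and $\bar{\mathbf D}$. We write $n_-(\cdot)$ for the number of negative eigenvalues. "With high probability" means with probability tending to one as $N\to\infty$. For $t,t'\in[0,1)$ let
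$$t\oplus t':=\frac{t+t'}{1+tt'},$$
which is strictly increasing in each argument.

### 2.2 THE STOCHASTIC BLOCK MODEL

In the stochastic block model (SBM), node $i$ has a fixed label $z_i\in[K]$, and community $a$ has $N_a=\pi_aN$ nodes. Edges are independent, with probabilities $B_{z_iz_j}>0$. As in Hwang et al. (2020), the model is *assortative* if $\mathbf B$ is positive definite and $B_{aa}>B_{ab}$ for $a\ne b$.

Put $M_{ab}:=B_{ab}N_b$, $d_a:=\sum_bM_{ab}$ and $\Delta:=\max_ad_a$. Up to a negligible diagonal term, $d_a$ is the expected degree in community $a$. The matrix $\mathbf M$ is self-adjoint for $\langle u,v\rangle_\pi=\sum_a\pi_au_av_a$, and the order $\succ$ on $K\times K$ matrices refers to this inner product. Its eigenvalues are $\mu_1\ge\dots\ge\mu_K>0$. We use the ratios
$$\theta:=\mu_K/\sqrt\Delta,\qquad r:=\mu_1/\Delta\in(0,1],\qquad t:=\zeta/\sqrt\Delta .$$
The $d_a$ are all equal if and only if $r=1$. The Kesten–Stigum condition is $\theta>\sqrt r$.

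**Assumption (A).** The model is assortative, $K$ is fixed, $M_{ab}\ge\kappa\Delta$ for a fixed $\kappa>0$, and $\Delta\to\infty$ with $\Delta\le(\log N)^{O(1)}$.

Since $\pi_a/\pi_b=M_{ba}/M_{ab}$, this gives $\pi_a\ge\kappa/K$ and $B_{ab}=O(\Delta/N)$.

### 2.3 THE BETHE HESSIAN MATRIX AND ITS WINDOW

For $\zeta>1$ let
$$\mathbf H_\zeta:=(\zeta^2-1)\mathbf I+\mathbf D-\zeta\mathbf A,\qquad \hat K_\zeta:=n_-(\mathbf H_\zeta).$$
The oracle interval is $\{\zeta:\zeta^2-b\zeta+\Delta-1<0\}$, for a number $b\le\lambda_{\min}(\mathbf B)\min_aN_a\le\mu_K$. To leading order it lies in $\{t:t+1/t<\theta\}$.

For $\zeta>0$, let $s(\zeta)$ be the largest nonnegative solution of the following equation (see Lemma S.1), and define $\mathbf W$ from it:
$$s_a=\sum_bM_{ab}\frac{s_b}{\zeta^2+s_b},\qquad w_a:=\zeta+\frac{s_a}{\zeta},\qquad \mathbf W:=\mathrm{Diag}(w).\tag{2.1}$$
Let $\nu_1(\zeta)\ge\dots\ge\nu_K(\zeta)$ be the eigenvalues of $\mathbf W^{-1}\mathbf M$. The **window** is
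$$\mathcal W:=\{t>0:\nu_K(t\sqrt\Delta)>1\}=\{t>0:\mathbf M\succ\mathbf W(t\sqrt\Delta)\}.$$

Equation (2.1) is a large-degree form of the cavity equations of Saade et al. (2014). It is also a quadratic vector equation (Ajanki et al. (2019)), and the recursion for escape probabilities of a biased walk on a tree (Lyons et al. (1996)). Related outlier criteria for dense block-structured matrices appear in Mergny et al. (2024).

**Problem Definition**: Given $\theta$ and $r$, on which sets of parameters can the estimator succeed, and on which can it fail? When must the successful parameters form an interval?

## 3 THEORETICAL RESULTS

Our main result lists three rules that every window obeys, and shows that they are the only constraints.

**Theorem 3.1.** *(Main Result)*

*(a) The window of every assortative SBM obeys the following rules.*

- *(W1) $\mathcal W\subset(0,\theta)$.*
- *(W2) If $\min(\sqrt r,1/\theta)<t<\theta$, then $t\in\mathcal W$. When $r<1$, equality is allowed on the left.*
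- *(W3) If $t\in\mathcal W$, $t<t'<1$ and $t\oplus t'\le\theta$, then $t'\in\mathcal W$.*

*(b) Fix $\theta>0$ and $r\in(0,1)$. Let $P,F\subset(0,\sqrt r)$ be disjoint compact sets compatible with these rules, that is,*
$$P\subset(0,\theta),\qquad F\subset(0,1/\theta),\qquad p\oplus f>\theta\ \text{ whenever } p\in P,\ f\in F,\ p<f.\tag{3.1}$$
*Then there is a $K$ with the following property. For every sequence $\Delta\to\infty$ with $\Delta\le(\log N)^{O(1)}$, and $N$ running through large multiples of $K$, there are SBMs satisfying (A), with $K$ equal communities and the given $\theta,r,\Delta$, such that $P\subset\mathcal W$ and $F\cap\mathcal W=\emptyset$. With high probability,*
$$\hat K_{t\sqrt\Delta}=K\ \text{ for all }t\in P,\qquad \hat K_{t\sqrt\Delta}=K-1\ \text{ for all }t\in F.$$

Rules (W1) and (W2) already determine $\mathcal W$ on $[\sqrt r,\infty)$, so nothing is lost by restricting part (b) to $(0,\sqrt r)$. The window is tied to the random graph by the next result. It is uniform in $\zeta$, so it also applies to data-dependent choices.

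**Theorem 3.2.** *Assume (A) and fix $\varepsilon\in(0,1)$. With high probability, simultaneously for all $\zeta>1$ with $|\zeta^2/\mu_1-1|\ge\varepsilon$,*
$$\#\{k:\nu_k(\zeta)>1+\varepsilon\}\ \le\ \hat K_\zeta\ \le\ \#\{k:\nu_k(\zeta)>1-\varepsilon\}.$$

*Sketch of the Proofs.* The functions $h_a=s_a/(\Delta-\zeta^2)$ take values in $[0,1]$ and are non-increasing in $\zeta$. This yields the three rules (Supplement S.1). Conversely, one coordinate of $h$ can be made to approximate any non-increasing step function. We attach chains of communities to a pair of nearly identical communities, and each chain produces one step (§4).

For Theorem 3.2, sums over self-avoiding paths supply negative directions (S.2). To exclude further negative directions, we compare $\mathbf H_\zeta$ with a weighted Bethe Hessian whose parameter lies outside its own bulk. The comparison fails at nodes of atypical degree, which we handle by localization (S.3). ∎

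*Remark* (Theorem 3.1). If $r=1$, then $w_a=\max(\zeta,\Delta/\zeta)$ and $\mathcal W=\{t:1/\theta<t<\theta\}$. This agrees with Dall'Amico et al. (2019). The phenomena below therefore require unequal degrees.

**Corollary 3.3.** *(Interval threshold) Fix $r\in(0,1)$ and let $\theta_*:=2\sqrt r/(1+r)$.*

*(i) If $\theta\ge\theta_*$, the window of every assortative SBM with these ratios is a nonempty interval with right endpoint $\theta$.*

*(ii) If $0<\theta<\theta_*$, there is a nonempty open interval $I$ such that Theorem 3.1(b) applies to every pair of disjoint compact sets $P,F\subset I$. In particular, the window can have arbitrarily many components.*

*Proof.* (i) Since $\theta_*>\sqrt r$, (W2) gives $[\sqrt r,\theta)\subset\mathcal W$. If $t\in\mathcal W$ and $t<t'<\sqrt r$, then $t\oplus t'<\sqrt r\oplus\sqrt r=\theta_*$, so $t'\in\mathcal W$ by (W3). Now use (W1).

(ii) Define $t_*\in(0,1)$ by $t_*\oplus t_*=\theta$. Then $t_*<\min(\theta,\sqrt r)$. All disjoint compact subsets of $I=(t_*,\min(\theta,\sqrt r))$ satisfy (3.1). ∎

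*Remark* (Corollary 3.3). Part (ii) includes the range $\sqrt r<\theta<\theta_*$, which is above the Kesten–Stigum threshold. Between a point of $P$ and a point of $F$, the matrix $\mathbf H_\zeta$ is singular for some $\zeta$. By the Ihara–Bass formula, that $\zeta$ is a non-backtracking eigenvalue. So one signal eigenvalue can create arbitrarily many real eigenvalues inside the bulk.

**Corollary 3.4.** *(Best possible oracle interval) Fix $\theta>0$ and $r\in(0,1)$. The intersection of the windows of all assortative SBMs with these ratios is $\{t:\min(\sqrt r,1/\theta)\le t<\theta\}$. It is nonempty if and only if $\theta>\sqrt r$.*

*Proof.* Use (W1) and (W2). For $t<\min(\sqrt r,1/\theta)$, apply Theorem 3.1(b) with $P=\emptyset$ and $F=\{t\}$. ∎

When $\theta<\sqrt r$, a correct parameter may still exist. However, the spectrum and the degrees do not locate it.

**Corollary 3.5.** *(Lower bound for tuning) Fix $r\in(0,1)$, $\theta\in(0,\sqrt r)$ and $k\ge2$. There are disjoint open intervals $I_1,\dots,I_k\subset(0,\theta)$, points $p_i\in I_i$, and $k$ sequences of SBMs satisfying (A) with these ratios, such that:*

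- *the models have the same community sizes, the same $d_1,\dots,d_K$ and the same $\mu_1,\dots,\mu_K$;*
- *model $i$ has $p_i\in\mathcal W\subset I_i$;*
- *in model $i$, for every fixed $\varepsilon>0$, with high probability $\hat K_{p_i\sqrt\Delta}=K$, while $\hat K_\zeta<K$ for all $\zeta>1$ with $\zeta/\sqrt\Delta\notin I_i$ and $|\zeta^2/\mu_1-1|\ge\varepsilon$.*

## 4 CONSTRUCTION OF THE NETWORKS

This section proves Theorem 3.1(b) and Corollary 3.5.

### 4.1 A DIRECTED TEMPLATE

For $t\in(0,1)$ let $\psi(t):=t(\theta-t)/(1-t^2)$. Then
$$\psi(t')-\psi(t)=\frac{(t'-t)\,[\theta(1+tt')-(t+t')]}{(1-t^2)(1-t'^2)}.\tag{4.1}$$
So (3.1) says that $\psi>0$ on $P$, that $\psi<1$ on $F$, and that $\psi(f)<\psi(p)$ whenever $p<f$.

Since $P$ and $F$ are disjoint and compact, we can choose $0=t_0<t_1<\dots<t_m<\sqrt r$ outside $P\cup F$ so that $P\cup F\subset(0,t_m)$ and no interval $(t_{j-1},t_j)$ meets both sets. For $j\le m$ put
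$$y_j:=\min\big(\{1\}\cup\psi(P\cap(0,t_j))\big)-\eta,\qquad \omega_j:=y_j-y_{j+1},$$
with $y_{m+1}:=0$. For small $\eta>0$ we have $\omega_j\ge0$ and $\sum_j\omega_j\le1$. The step function $y(t):=\sum_j\omega_j\mathbf 1\{t<t_j\}$ equals $y_j$ on $(t_{j-1},t_j)$. By compactness, for small $\eta$,
$$y\le\psi-\eta\ \text{ on }P,\qquad y\ge\psi+\eta\ \text{ on }F.\tag{4.2}$$

Let $n\ge2$. The template has a root class $o$ and $m$ chains of classes $(j,1),\dots,(j,n+1)$. Its matrix $\mathbf T$ is zero except for
$$T_{o,(j,1)}=\omega_j,\quad T_{(j,\ell),(j,\ell+1)}=1\ \ (\ell<n),\quad T_{(j,n),(j,n+1)}=t_j^{2n},\quad T_{(j,n+1),(j,n+1)}=r.$$
The maximum row sum is $1$. The matrix is triangular, so its spectral radius is $r$.

Solve (2.1) with $\mathbf M=\mathbf T$ and $\zeta=t<\sqrt r$, and write $\beta=s/(t^2+s)$. Along chain $j$,
$$\beta_{n+1}=1-\frac{t^2}r,\qquad \frac1{\beta_n}=1+\frac{t^2}{t_j^{2n}\beta_{n+1}},\qquad\frac1{\beta_\ell}=1+\frac{t^2}{\beta_{\ell+1}}\quad(\ell<n).$$
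Summing the geometric series gives
$$\frac{s_o(t)}{1-t^2}=\sum_{j=1}^m\omega_j\left[1-t^{2n}+\frac{1-t^2}{1-t^2/r}\Big(\frac t{t_j}\Big)^{2n}\right]^{-1}.\tag{4.3}$$
Each chain thus acts like a Butterworth low-pass filter with cutoff $t_j$. As $n\to\infty$, (4.3) tends to $y(t)$ uniformly on $P\cup F$. The difference $w_o(t)-\theta$ has the sign of $s_o(t)/(1-t^2)-\psi(t)$. By (4.2) we can fix $n$ so that
$$w_o<\theta\ \text{ on }P,\qquad w_o>\theta\ \text{ on }F.\tag{4.4}$$

### 4.2 AN ASSORTATIVE MODEL WITH EQUAL COMMUNITIES

The template is neither symmetric nor assortative. We repair both defects by splitting each class into many communities.

---
**Procedure 4.1** TEMPLATE-TO-SBM

**Input:** Template $\mathbf T$; a large integer $L$; a number $r'$ near $r$
**Output:** Connectivity matrix $\mathbf B$

1. Give class $o$ two communities $o_+,o_-$, and give class $(j,\ell)$ $2L^\ell$ communities. Let $K$ be the total, and $u:=(e_{o_+}-e_{o_-})/\sqrt2$.
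2. Whenever class $C'$ directly follows a different class $C$, set $S'_{ab}=S'_{ba}=T_{CC'}/|C'|$ for $a\in C$, $b\in C'$. All other entries of $\mathbf S'$ are zero.
3. Set all four entries of $\mathbf S''$ on the root pair to $L^{-1/4}$. Elsewhere $\mathbf S''$ is diagonal, with entries $r'$ in the classes $(j,n+1)$ and $L^{-1/4}$ in the others.
4. Let $\mathbf S$ be $\mathbf S'+\mathbf S''+(KL)^{-1}\mathbf 1\mathbf 1^T$ divided by its maximum row sum.
5. Set $\mathbf M=\Delta\mathbf S+\theta\sqrt\Delta\,uu^T$ and $\mathbf B=K\mathbf M/N$. Each community has $N/K$ nodes.

---

*Proof of Theorem 3.1(b).* **Choice of $L$ and $r'$.** For classes $C,C'$, the sum $\sum_{b\in C'}S_{ab}$ is the same for all $a\in C$. These sums form a quotient matrix whose size does not depend on $L$. It has the same maximum row sum and spectral radius as $\mathbf S$. It also gives the same solution of (2.1), because the iterates in Lemma S.1 are constant on classes.

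The contribution of $\mathbf S'$ to these sums is $T_{CC'}$ in the forward direction and $T_{CC'}/L$ in the backward direction. So, as $L\to\infty$, the quotient tends to $\mathbf T$ with $r'$ in place of $r$, uniformly for $r'$ near $r$. By the intermediate value theorem we can choose $r'=r'_L\to r$ so that $\mathbf S$ has spectral radius exactly $r$. By the continuity in Lemma S.1(a), (4.4) holds for $\mathbf S$ when $L$ is large.

**Assortativity.** Each block in Step 2 has norm $T_{CC'}\sqrt{|C|/|C'|}\le L^{-1/2}$. The number of blocks is fixed, so $\|\mathbf S'\|=O(L^{-1/2})$. All three matrices in Step 4 annihilate $u$, and $\mathbf S''\succeq L^{-1/4}\mathbf I$ on $u^\perp$. Hence $\mathbf S$ is positive definite on $u^\perp$ for large $L$. The entries of $\mathbf S'$ are at most $1/L$, so $S_{aa}>S_{ab}$ for $a\ne b$, except for a tie within the root pair. Fix such an $L$.

The term $\theta\sqrt\Delta\,uu^T$ breaks the tie, makes $\mathbf M$ positive definite, and changes no row sum. All entries of $\mathbf S$ are positive. So for large $\Delta$ the model satisfies (A), with maximum row sum $\Delta$, $\mu_1=r\Delta$ and $\mu_K=\theta\sqrt\Delta$.

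**The window.** The matrix $uu^T$ annihilates vectors that are constant on classes. Therefore $\mathbf W(t\sqrt\Delta)=\sqrt\Delta\,\mathrm{Diag}(w(t))$, where $w(t)$ is computed from $\mathbf S$ and does not depend on $N$. Thus $u$ is an eigenvector of $\mathbf W^{-1}\mathbf M$ with eigenvalue $\theta/w_o(t)$. On the invariant subspace $u^\perp$ the eigenvalues are of order $\sqrt\Delta$, uniformly for $t\in P\cup F$. Now (4.4), compactness and Theorem 3.2 finish the proof. ∎

*Proof of Corollary 3.5.* Let $t_*\oplus t_*=\theta$. Choose disjoint open intervals $I_i\subset(t_*,\theta)$ and points $p_i\in I_i$. The sets $P_i=\{p_i\}$ and $F_i=[t_*,\theta]\setminus I_i$ satisfy (3.1). Apply Steps 1–4 to the disjoint union of their $k$ templates, which have roots $o_i$ and vectors $u_i$. The preceding argument gives (4.4) at every root, and shows that $\mathbf S$ is positive semidefinite with kernel spanned by the $u_i$. Define
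$$\mathbf M^{(i)}:=\Delta\mathbf S+\theta\sqrt\Delta\,u_iu_i^T+\Delta^{3/4}\sum_{j\ne i}u_ju_j^T .$$
These models satisfy (A) and have the same row sums and spectrum.

In model $i$, one of the $\nu$'s equals $\theta/w_{o_i}(t)$. At $t=p_i$ it exceeds one and the others diverge. Outside $I_i$ we have $w_{o_i}>\theta$:

- On $F_i$ this is (4.4).
- For $t>\theta$ it follows from $w_{o_i}\ge t$.
- For $t<t_*$ it follows from the inequality at $t_*$, since $s_{o_i}/(1-t^2)$ is non-increasing and $\psi$ increases on $(0,t_*)$.

By Lemma S.1, $w_{o_i}$ is continuous and tends to infinity at $0$ and $\infty$. So $\sup_{t\notin I_i}\theta/w_{o_i}(t)<1$, and Theorem 3.2 applies. ∎

### 4.3 A NUMERICAL EXAMPLE

Take $\theta=0.8$ and one chain with $\omega_1=0.19$, $t_1=0.7$ and $n=20$. Table 4.1 evaluates (4.3) in the limit $r\to1$. The inequalities are strict, so the last column holds with high probability for $r$ close to one and $L$ large.

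Table 4.1: A Disconnected Window

| $t$ | $s_o/(1-t^2)$ | $\psi(t)$ | $\hat K_{t\sqrt\Delta}$ |
|---|---|---|---|
| 0.50 | 0.190 | 0.200 | $K$ |
| 0.65 | 0.181 | 0.169 | $K-1$ |
| 0.70 | 0.095 | 0.137 | $K$ |

## 5 DISCUSSION

For unequal degrees under (A), the oracle interval can be enlarged to the one in Corollary 3.4, and no further without information beyond $\mu_K$, $\mu_1$ and $\Delta$. The whole window is guaranteed to be an interval exactly when (1.1) holds. Below that threshold, success at two parameters does not imply success between them.

Our lower bounds concern the Bethe Hessian count and are not information-theoretic. Theorem 3.2 excludes a thin band around $\sqrt{\mu_1}$, where the numerical experiments of Dong & McKenzie (2026) suggest that an extra negative eigenvalue appears with positive probability. Our examples have a fixed but very large $K$. We do not know the smallest $K$ for which the window can be disconnected, or the analogue of (1.1) at bounded degree.

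## REFERENCES

O. Ajanki, L. Erdős, T. Krüger. Quadratic vector equations on complex upper half-plane. *Mem. Amer. Math. Soc.*, 2019.

N. Alon, N. Kahale. A spectral technique for coloring random 3-colorable graphs. *SIAM J. Comput.*, 1997.

C. Bordenave, M. Lelarge, L. Massoulié. Nonbacktracking spectrum of random graphs: community detection and nonregular Ramanujan graphs. *Ann. Probab.*, 2018.

S. Coste, Y. Zhu. Eigenvalues of the non-backtracking operator detached from the bulk. *Random Matrices Theory Appl.*, 2021.

L. Dall'Amico, R. Couillet, N. Tremblay. Revisiting the Bethe-Hessian: improved community detection in sparse heterogeneous graphs. *NeurIPS*, 2019.

D. Dong, T. McKenzie. The Bethe-Hessian down to the percolation threshold. arXiv:2608.16672, 2026.

N. Hwang, J. Xu, S. Chatterjee, S. Bhattacharyya. Estimation of number of communities in assortative sparse networks. Manuscript, 2020.

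N. Hwang, J. Xu, S. Chatterjee, S. Bhattacharyya. On the estimation of the number of communities for sparse networks. *J. Amer. Statist. Assoc.*, 2024.

F. Krzakala et al. Spectral redemption in clustering sparse networks. *PNAS*, 2013.

C. M. Le, E. Levina. Estimating the number of communities by spectral methods. *Electron. J. Stat.*, 2022.

R. Lyons, R. Pemantle, Y. Peres. Biased random walks on Galton–Watson trees. *Probab. Theory Related Fields*, 1996.

L. Massoulié. Community detection thresholds and the weak Ramanujan property. *STOC*, 2014.

P. Mergny, J. Ko, F. Krzakala. Spectral phase transition and optimal PCA in block-structured spiked models. *ICML*, 2024.

S. Mohanty, P. Raghavendra, D. X. Wu. Robust recovery for stochastic block models, simplified and generalized. *STOC*, 2024.

A. Saade, F. Krzakala, L. Zdeborová. Spectral clustering of graphs with the Bethe Hessian. *NIPS*, 2014.

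B. Simon. Semiclassical analysis of low lying eigenvalues, I. *Ann. Inst. H. Poincaré A*, 1983.

L. Stephan, L. Massoulié. Non-backtracking spectra of weighted inhomogeneous random graphs. *Math. Stat. Learn.*, 2022. arXiv:2004.07408.

L. Stephan, Y. Zhu. Community detection with the Bethe-Hessian. *COLT*, 2025.

Y. Watanabe, K. Fukumizu. Graph zeta function in the Bethe free energy and loopy belief propagation. *NIPS*, 2009.

## SUPPLEMENT

### S.1 THE FIXED-POINT EQUATION AND THE THREE RULES

**Lemma S.1.** *Let $\mathbf M$ be any nonnegative matrix with maximum row sum $\Delta$ and spectral radius $\mu_1$.*

*(a) Equation (2.1) has a largest nonnegative solution, which is jointly continuous in $\mathbf M$ and $\zeta>0$.*

*(b) We have $s_a\le(\Delta-\zeta^2)_+$, and $h_a:=s_a/(\Delta-\zeta^2)$ is non-increasing on $0<\zeta<\sqrt\Delta$. In particular $s_a$ is non-increasing.*

*(c) Suppose $M_{ab}\ge\kappa\Delta>0$. Then $s_a\ge\kappa(\mu_1-\zeta^2)$, and $s=0$ for $\zeta^2\ge\mu_1$. If $\mu_1<\Delta$, then $h_a<1$.*

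*Proof.* (a) Write (2.1) as $s=\Phi(s)$. The map $\Phi$ is monotone and bounded by $\Delta$. Its iterates from $\Delta\mathbf 1$ therefore decrease to a fixed point that dominates every subsolution $0\le s'\le\Phi(s')$.

Limits of fixed points are fixed points, which gives upper semicontinuity. For $\eta\in(0,1)$ we have $\Phi((1-\eta)s)_a>(1-\eta)s_a$ wherever $s_a>0$. So $(1-\eta)s$ remains a subsolution for nearby $(\mathbf M,\zeta)$, which gives lower semicontinuity.

(b) The largest coordinate $\bar s$ satisfies $\bar s\le\Delta\bar s/(\zeta^2+\bar s)$, which gives the bound. In terms of $h\in[0,1]^K$, equation (2.1) reads
$$h_a=\sum_bM_{ab}\frac{h_b}{\Delta h_b+\zeta^2(1-h_b)}.\tag{S.1}$$
The right side is non-increasing in $\zeta$. So for $\zeta<\zeta'$, the vector $(\Delta-\zeta^2)h(\zeta')$ is a subsolution at $\zeta$, and $h(\zeta')\le h(\zeta)$.

(c) Let $v$ be the Perron vector with $\max_a v_a=1$. Then $v_a=(\mathbf Mv)_a/\mu_1\ge\kappa$. For $\zeta^2<\mu_1$, the vector $(\mu_1-\zeta^2)v$ is a subsolution, because every denominator in $\Phi$ is then at most $\mu_1$. If $s\neq0$, then $\zeta^2s<\mathbf Ms$ in every coordinate, which forces $\zeta^2<\mu_1$. Finally, by (S.1), $h_a=1$ forces $d_a=\Delta$ and $h\equiv1$. Then every row sum is $\Delta$, and $\mu_1=\Delta$. ∎

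*Proof of Theorem 3.1(a).* (W1) follows from $\mathbf W\succeq\zeta\mathbf I$.

For (W2), if $\sqrt r\le t<\theta$, then $\mathbf W=\zeta\mathbf I\prec\mathbf M$. If $1/\theta<t<\theta$, then $w_a\le\max(\zeta,\Delta/\zeta)<\mu_K$ by (b). If $t=1/\theta<\theta$ and $r<1$, then $w_a<\Delta/\zeta=\mu_K$ by (c).

For (W3), let $\Psi(t):=t(\mathbf M/\sqrt\Delta-t\mathbf I)/(1-t^2)$. For $t<1$, we have $t\in\mathcal W$ if and only if $\Psi(t)\succ\mathrm{Diag}(h(t\sqrt\Delta))$. Identity (4.1) holds for $\Psi$ with $\mathbf M/\sqrt\Delta\succeq\theta\mathbf I$ in place of $\theta$. So $t\oplus t'\le\theta$ gives $\Psi(t')\succeq\Psi(t)$. Since $h$ is non-increasing, $t'\in\mathcal W$. ∎

From now on assume (A), and let $\zeta\ge1$ satisfy $|\zeta^2/\mu_1-1|\ge\varepsilon$. Constants $c,C>0$ do not depend on $N$ or $\zeta$. Put
$$\beta_a:=\frac{s_a}{\zeta^2+s_a},\qquad q_a:=1-\beta_a=\frac{\zeta}{w_a},\qquad \mathbf V:=\mathrm{Diag}\Big(\sum_b\frac{M_{ab}}{w_b}\Big).$$
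Equation (2.1), Lemma S.1 and $\mu_1\ge\kappa\Delta$ give
$$\zeta(\mathbf W+\mathbf V)=\mathrm{Diag}(\zeta^2+d_a),\qquad c(\zeta^2+\Delta)\le\zeta w_a\le\zeta^2+\Delta.\tag{S.2}$$
Moreover,
$$\mathbf W^{-2}\mathbf My\le(1-c)y\quad\text{for some }y\in[c,1]^K.\tag{S.3}$$
For $\zeta^2\ge(1+\varepsilon)\mu_1$, take $y$ to be the Perron vector. For $\zeta^2\le(1-\varepsilon)\mu_1$, take $y=\beta$. In that case $s_a\ge c\Delta$ and $\beta_a\ge c$, and $(\mathbf W^{-2}\mathbf M\beta)_a=s_a/w_a^2=(1-\beta_a)\beta_a$.

Quantities indexed by communities are extended to nodes through the labels $z_i$.

### S.2 THE LOWER BOUND IN THEOREM 3.2

We use sums over self-avoiding paths, in the spirit of Massoulié (2014). Let $\mathbf X:=(\mathbf A-\bar{\mathbf A})/\sqrt\Delta$, and give $\mathbb R^N$ the inner product $\langle x,y\rangle=x^Ty/N$. For a word $\alpha=(a_0,\dots,a_\ell)$ of labels, define
$$\phi^\alpha_i:=\sum X_{i_0i_1}X_{i_1i_2}\cdots X_{i_{\ell-1}i_\ell},$$
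summing over distinct nodes $i_0=i,i_1,\dots,i_\ell$ with labels $a_0,\dots,a_\ell$. Thus $\phi^{(a)}$ is the indicator of community $a$. Write $b\alpha$ for $\alpha$ with $b$ prefixed, and $\alpha^-$ for $\alpha$ without its first letter.

**Lemma S.2.** *For fixed words $\alpha,\alpha'$, with errors tending to zero in probability (in norm, for vectors),*
$$\mathbf X\phi^\alpha=\sum_b\phi^{b\alpha}+\frac{M_{a_1a_0}}\Delta\phi^{\alpha^-}+o(1),\qquad \Delta^{-1}(\mathbf D-\bar{\mathbf D})\phi^\alpha=o(1),$$
$$\langle\phi^\alpha,\phi^{\alpha'}\rangle=\mathbf 1\{\alpha=\alpha'\}\,\pi_{a_0}\prod_{k=1}^{\ell}\frac{M_{a_{k-1}a_k}}\Delta+o(1).$$
*The term with $\alpha^-$ is absent if $\ell=0$. For $\ell\ge1$, $\langle\phi^{(a)},\phi^\alpha\rangle=O_P(N^{-1/2})$.*

*Proof.* Products of the $X_{ij}$ over distinct edge sets are orthogonal, and $\mathbb EX_{ij}^2\le C/N$. Consider a sum of such products, with bounded deterministic coefficients, over the copies rooted at $i$ of a fixed connected graph with $v$ nodes and $e$ edges. Its second moment is $O(N^{v-1-e})$. This is $O(1)$ for a tree and $O(1/N)$ for a graph with a cycle. In particular $\|\phi^\alpha\|=O_P(1)$. The same count without a fixed root gives the last assertion. We also use the identity
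$$X_{ij}^2=\mathbb EX_{ij}^2+\Delta^{-1/2}(1-2\bar A_{ij})X_{ij}.\tag{S.4}$$

Expand $\sum_jX_{ij}\phi^\alpha_j$ according to the position of $i$ on the path from $j$.

- Paths avoiding $i$ give $\sum_b\phi_i^{b\alpha}$.
- Paths with $i_k=i$ for some $k\ge2$ create a cycle and are negligible.
- Paths with $i_1=i$ contain $X_{ij}^2$. The first term of (S.4), summed over $j$, gives each path in $\phi_i^{\alpha^-}$ the coefficient $M_{a_1a_0}/\Delta+O(\Delta/N)$. The second gives a tree sum multiplied by $\Delta^{-1/2}$.

This proves the first formula.

Next, $\Delta^{-1}(D_{ii}-\bar D_{ii})\phi_i^\alpha=\Delta^{-1/2}\sum_jX_{ij}\phi^\alpha_i$, and the last sum is bounded in $L^2$. Indeed, the terms with $j\ne i_1$ are tree or cycle sums. For $j=i_1$, (S.4) gives a tree sum, plus at most $N$ tree sums with weights $O(1/N)$. This proves the second formula.

For the third, induct on the length of the shorter word. One-letter words are covered by the last assertion and the definition. Words with different first letters give vectors with disjoint supports. If $\alpha$ is no longer than $\alpha'$, the first formula and the induction hypothesis give, up to $o(1)$,
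$$\langle\phi^{b\alpha},\phi^{b\alpha'}\rangle=\langle\mathbf X\phi^\alpha,\phi^{b\alpha'}\rangle=\langle\phi^\alpha,\mathbf X\phi^{b\alpha'}\rangle=\frac{M_{a'_0b}}\Delta\langle\phi^\alpha,\phi^{\alpha'}\rangle.$$
Conclude with $\pi_aM_{ab}=\pi_bM_{ba}$. ∎

Fix an integer $\ell_0$. For a unit vector $v\in\mathbb R^K$, put $\gamma_a:=\sqrt\Delta/w_a$ and
$$x^\ell:=\sum_{\alpha=(a_0,\dots,a_\ell)}\gamma_{a_0}\cdots\gamma_{a_{\ell-1}}v_{a_\ell}\,\phi^\alpha,\qquad x:=\sum_{\ell=0}^{\ell_0}x^\ell .$$
By (S.2) the coefficients are bounded. Only finitely many words occur, so all errors below are uniform in $\zeta$ and $v$. Lemma S.2 gives, with $x^{-1}=0$,
$$(\mathbf A-\bar{\mathbf A})x^\ell=\mathbf Wx^{\ell+1}+\mathbf Vx^{\ell-1}+o(\sqrt\Delta).$$
Using (S.2), the sum over $\ell$ telescopes:
$$\mathbf H_\zeta x=\zeta\big(\mathbf Wx^0-\mathbf Wx^{\ell_0+1}+\mathbf Vx^{\ell_0}-\bar{\mathbf A}x\big)+o(\zeta^2+\Delta).$$
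By Lemma S.2 and (S.3),
$$\|x^{\ell_0}\|^2=\sum_{a,b}\pi_a\big[(\mathbf W^{-2}\mathbf M)^{\ell_0}\big]_{ab}v_b^2+o(1)\le C(1-c)^{\ell_0}+o(1).$$
Also $\langle x,\bar{\mathbf A}x\rangle=\langle v,\mathbf Mv\rangle_\pi+O_P(\Delta/\sqrt N)$. Words of different lengths give asymptotically orthogonal vectors, so
$$\langle x,\mathbf H_\zeta x\rangle\le\zeta\langle v,(\mathbf W-\mathbf M)v\rangle_\pi+(\zeta^2+\Delta)\big(C(1-c)^{\ell_0}+o(1)\big).$$
Suppose $v$ lies in the span of the eigenvectors of $\mathbf W^{-1}\mathbf M$ with eigenvalue above $1+\varepsilon$. Then the first term is at most $-c\varepsilon(\zeta^2+\Delta)$. For large $\ell_0$ the right side is therefore negative with high probability. Since $x$ is linear in $v$, the lower bound follows. ∎

### S.3 THE UPPER BOUND IN THEOREM 3.2

**Results from the literature.** For symmetric edge weights $\tau_{ij}$, the weighted non-backtracking matrix is indexed by directed edges, with entries $(\mathcal B_\tau)_{i\to j,k\to l}=\tau_{kl}\mathbf 1\{j=k,\ i\ne l\}$. For $|\tau_{ij}|<1$ let
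$$\mathbf J_\tau:=\mathbf I+\mathrm{Diag}\Big(\sum_j\frac{A_{ij}\tau_{ij}^2}{1-\tau_{ij}^2}\Big)-\Big(\frac{A_{ij}\tau_{ij}}{1-\tau_{ij}^2}\Big)_{i,j}.$$
The weighted Ihara–Bass formula (Watanabe & Fukumizu (2009)) states that $\det(\mathbf I-\mathcal B_\tau)=\det\mathbf J_\tau\prod_{\text{edges}}(1-\tau_{ij}^2)$.

We argue as in Mohanty et al. (2024). As $x$ increases from $0$ to $1$, $n_-(\mathbf J_{x\tau})$ starts at zero and changes only at zeros of the determinant. Each change is at most the dimension of the kernel, hence at most the order of the zero. So, counting with multiplicity,
$$n_-(\mathbf J_\tau)\le\#\{\text{eigenvalues of }\mathcal B_\tau\text{ of modulus}\ge1\}.\tag{S.5}$$

We also use the following case of Stephan & Massoulié (2022, Theorem 2 and the remark after it).

*Let a graph on $N$ nodes have independent edges with probabilities $p_{ij}\le(\log N)^{O(1)}/N$, expected degrees at least one, and independent weights with $c\le|\tau_{ij}|\le C$. Suppose that $\mathbf Q=(p_{ij}\mathbb E\tau_{ij})$ and $\mathbf Q_2=(p_{ij}\mathbb E\tau_{ij}^2)$ have bounded rank, and that unit vectors in the range of $\mathbf Q$ have entries $O(N^{-1/2})$. Suppose also that $\rho=\|\mathbf Q_2\|\to\infty$ and that no eigenvalue of $\mathbf Q$ has modulus in $(\sqrt\rho,(1+c)\sqrt\rho)$. Then, with probability $1-O(1/\log N)$, the eigenvalues of $\mathbf Q$ of modulus above $\sqrt\rho$ are matched to eigenvalues of $\mathcal B_\tau$ within $o(\sqrt\rho)$, and all other eigenvalues of $\mathcal B_\tau$ have modulus at most $(1+o(1))\sqrt\rho$.*

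**Lemma S.3.** *Assume (A). Let the weights $\tau_{ab}>0$ be deterministic, depend only on labels, and have bounded ratios. Let $\rho$ be the spectral radius of $(M_{ab}\tau_{ab}^2)$, and fix $\eta\in(0,1)$. With probability $1-O(1/\log N)$, for all $y\ge(1+\eta)\sqrt\rho$, the number of eigenvalues of $\mathcal B_\tau$ of modulus at least $y$ is at most the number of eigenvalues of $(M_{ab}\tau_{ab})$ of modulus at least $(1-\eta)y$.*

*Proof.* Rescale the weights to be of order one. Only the gap hypothesis above may fail. Since there are $K$ eigenvalues, we can choose $\sqrt{\rho'}\in[\sqrt\rho,(1+\eta/2)\sqrt\rho]$ so that none has modulus in $(\sqrt{\rho'},(1+c)\sqrt{\rho'})$, where $c=c(K,\eta)$.

Add a disjoint Erdős–Rényi graph on $N$ nodes, with edge probability $\Delta/N$ and weights $\pm\sqrt{\rho'/\Delta}$ of independent uniform signs. This replaces $\rho$ by $\rho'$, preserves the nonzero eigenvalues of $\mathbf Q$, and only adds eigenvalues to $\mathcal B_\tau$. Apply the quoted theorem to the union. ∎

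**Large $\zeta$.** For $\tau\equiv1/\zeta$ we have $\mathbf J_\tau=\mathbf H_\zeta/(\zeta^2-1)$. If $\zeta^2\ge(1+\varepsilon)\mu_1$, then $\nu_k=\mu_k/\zeta$. The upper bound for all such $\zeta$ follows from (S.5) and Lemma S.3, applied with unit weights, $y=\zeta$ and $\eta=\varepsilon/3$.

**Atypical nodes.** Call node $i$ *$\xi$-typical* if, for every $b$, its number of neighbors in community $b$ is within $\xi\Delta$ of $M_{z_ib}$. We enclose the other nodes in a set of simple shape. The closure argument is similar in spirit to that of Alon & Kahale (1997).

**Lemma S.4.** *Fix $\xi>0$ and an integer $R\ge2$. With high probability there is a set $U$, containing all nodes that are not $\xi$-typical, such that:*

*(i) every component of the induced graph $G[U]$ has at most one cycle;*

*(ii) for $1\le k\le R$, every node at distance $k$ from $U$ has exactly one neighbor at distance $k-1$ (its parent), and none at distance $k$.*

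*Proof.* Let $\Gamma$ be the edgeless graph on the atypical nodes. An *ear* is a non-backtracking walk in $G$ of length between $1$ and $2R+1$ whose endpoints are in $\Gamma$, and whose interior nodes and edges are not. Add ears to $\Gamma$ one at a time. When none remains, the node set $U$ of $\Gamma$ satisfies $G[U]=\Gamma$. It also satisfies (ii), since a violation together with two shortest paths to $U$ would form an ear.

Each ear joins at most two components and adds at most $2R$ nodes. It adds more edges than nodes, because each new node meets at least two new edges and some new edge meets $\Gamma$. So a component with $b$ atypical nodes and $a$ ears has at most $b+2Ra$ nodes, and its number of edges minus its number of nodes is at least $a-b$.

Suppose some component acquires more edges than nodes, or at least $\log N$ nodes, and consider the first such step. Before it, every component had $a\le b$. So the offending component has $a\le b+1$. It has $k\le3\log N$ nodes, of which at least $k/(4R+1)$ are atypical. It has a connected spanning subgraph with $k-1+j$ edges, where either $j=2$, or $j=0$ and $k\ge\log N$. We show that with high probability no such subgraph exists.

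The probability that some set of $k\le3\log N$ nodes spans at least $2k$ edges is at most $\sum_k(Ck^4\Delta^2/N)^k=o(1)$. Outside this event, at most $8k/(\xi\Delta)$ nodes of our set have $\xi\Delta/2$ or more neighbors within the set. Hence, for at least $k/(8R+2)$ of its nodes, the number of neighbors *outside* the set in some community deviates from the corresponding entry of $\mathbf M$ by more than $\xi\Delta/2$.

For a fixed set, these deviations are independent of each other and of the edges within the set. Each has probability at most $e^{-c\Delta}$ by Chernoff's bound. By Cayley's formula, the expected number of the subgraphs in question is at most
$$\binom Nk k^{k-2+2j}\Big(\frac{C\Delta}N\Big)^{k-1+j}2^ke^{-c\Delta k/(8R+2)}\le N^{1-j}(Ck^2\Delta)^j\,e^{-2k}$$
for large $N$, because $\Delta\to\infty$. The sum over the relevant $k$ is $o(1)$ in both cases. This proves (i). ∎

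**Small $\zeta$: a comparison matrix.** Fix $\zeta_0\ge1$ with $\zeta_0^2\le(1-\varepsilon)\mu_1$, and evaluate $s,\beta,q,w$ at $\zeta_0$. For a small constant $\eta>0$ put
$$\delta:=\eta\zeta_0^2/\Delta,\qquad q'_a:=q_a+\delta\beta_a,\qquad g_a:=q'_a/\zeta_0 .$$
Lemma S.1(b) gives $q_a\ge\zeta_0^2/\Delta$, so $1/w_a\le g_a\le(1+\eta)/w_a$. Also $\zeta_0g_a=1-(1-\delta)\beta_a\le1-c$. Using (S.2) and $\zeta_0^2\beta_a/q_a=s_a=(\mathbf M\beta)_a$, we get
$$\zeta_0^2+d_a-\zeta_0\Big(\frac1{g_a}+(\mathbf Mg)_a\Big)=\delta s_a\Big(\frac1{q'_a}-1\Big)\ge\frac{1-\eta}{1+\eta}\cdot\frac{\eta s_a^2}{\Delta}\ge c\eta\Delta .$$
Every term on the left is $O(\Delta)$. Hence there is a constant $c_0>0$ such that the following holds for every small enough constant $\xi>0$ and large $N$. For all $\zeta\in[\zeta_0,(1+\xi)\zeta_0]$, we have $\zeta g_a\le1$ for every $a$, and
$$\zeta\Big(\frac1{g_i}+\sum_jA_{ij}g_j\Big)\le\zeta^2-1+D_{ii}-c_0\Delta\quad\text{at every $\xi$-typical node }i.\tag{S.6}$$
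We take $\xi\le1/K$, so that typical nodes have degree at most $2\Delta$.

Define $\mathbf J:=\mathrm{Diag}(1/g_i+\sum_jA_{ij}g_j)-\mathbf A$. Choose $\tau_{ab}\in(0,1)$ with $\tau_{ab}/(1-\tau_{ab}^2)=\sqrt{g_ag_b}$. Since $\tau_{ab}^2/(1-\tau_{ab}^2)\le g_ag_b$, we have $\mathrm{Diag}(\sqrt g)\,\mathbf J\,\mathrm{Diag}(\sqrt g)\succeq\mathbf J_\tau$. Thus $n_-(\mathbf J)\le n_-(\mathbf J_\tau)$.

By (S.2), the $g_a$ have bounded ratios and are $O(\Delta^{-1/2})$. By (S.3), the spectral radius of $(M_{ab}\tau_{ab}^2)$ is at most $(1+\eta)^2(1-c)$, which is below $(1+\eta)^{-2}$ for small $\eta$. The eigenvalues of $(M_{ab}\tau_{ab})$ are within $O(\Delta^{-1/2})$ of those of $\mathrm{Diag}(g)\mathbf M$. The latter are positive, and the $k$-th is at most $(1+\eta)(1+\xi)\nu_k(\zeta)$, because $w_a(\zeta)\le(1+\xi)w_a(\zeta_0)$. For small $\eta$ and $\xi$, (S.5) and Lemma S.3 with $y=1$ now give
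$$n_-(\mathbf J)\le\#\{k:\nu_k(\zeta)>1-\varepsilon\}\quad\text{for all }\zeta\in[\zeta_0,(1+\xi)\zeta_0],\tag{S.7}$$
with probability $1-O(1/\log N)$. The range $1<\zeta\le\sqrt{(1-\varepsilon)\mu_1}$ is covered by $O(\log\log N)$ such intervals. So with high probability (S.7) holds on all of them.

**Small $\zeta$: localization.** It remains to show that $n_-(\mathbf H_\zeta)\le n_-(\mathbf J)$ in this range. We use the IMS localization formula (see Simon (1983)). Choose $R$ with $4(R-1)^{-2}\le c_0$, and take $U$ from Lemma S.4. Let $\vartheta_i$ be $0$ at distance at most $1$ from $U$, be $\pi/2$ at distance at least $R$, and be linear in the distance in between. For $x\in\mathbb R^N$ put $y_i=x_i\sin\vartheta_i$ and $y'_i=x_i\cos\vartheta_i$. Then
$$x^T\mathbf H_\zeta x=y^T\mathbf H_\zeta y+y'^T\mathbf H_\zeta y'-2\zeta\sum_{\text{edges }\{i,j\}}\big(1-\cos(\vartheta_i-\vartheta_j)\big)x_ix_j .\tag{S.8}$$

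*First term.* The vector $y$ vanishes on $U$, and $\mathbf H_\zeta-\zeta\mathbf J$ is diagonal. By (S.6),
$$y^T\mathbf H_\zeta y\ge\zeta\,y^T\mathbf Jy+c_0\Delta\sum_{i\notin U}y_i^2 .$$

*Second term.* An edge in the support of $y'$ either lies within $U$ or joins a parent $i$ to a child $j\notin U$. On edges of the second kind use $2y'_iy'_j\le g_jy_i'^2+y_j'^2/g_j$. This subtracts at most the left side of (S.6) from the diagonal entry of a node outside $U$. From the diagonal entry of a node in $U$ it subtracts $\zeta g_j\le1$ for each neighbor $j\notin U$.

What remains on $U$ is therefore at least the Bethe Hessian form of $G[U]$. That form is nonnegative. Indeed, by (i) we can orient $G[U]$ so that every node is the head of at most one edge, and an edge with head $j$ satisfies $y_i'^2+y_j'^2-2\zeta y'_iy'_j\ge-(\zeta^2-1)y_j'^2$. Hence
$$y'^T\mathbf H_\zeta y'\ge c_0\Delta\sum_{i\notin U}y_i'^2 .$$

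*Third term.* Only edges joining a parent $i\notin U$ to a child $j$ contribute. Each node involved has at most one parent and at most $2\Delta$ children. Use $2|x_ix_j|\le\Delta^{-1/2}x_i^2+\Delta^{1/2}x_j^2$, together with $\zeta\le\sqrt\Delta$ and $1-\cos(\vartheta_i-\vartheta_j)\le\pi^2/(8(R-1)^2)$. The term is then at most $4\Delta(R-1)^{-2}\sum_{i\notin U}x_i^2$ in absolute value.

Since $y_i^2+y_i'^2=x_i^2$, these three bounds and (S.8) give $x^T\mathbf H_\zeta x\ge\zeta\,y^T\mathbf Jy$ for every $x$. The map $x\mapsto y$ is linear, so $n_-(\mathbf H_\zeta)\le n_-(\mathbf J)$. Together with (S.7), this completes the proof of Theorem 3.2. ∎
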